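\documentclass[12pt]{article}
\usepackage{times}
\usepackage{enumerate}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\newcommand{\eqdf}{\triangleq}
\newcommand{\eps}{\varepsilon}
\newcommand{\cmax}{c_{\max}}
\newcommand{\bmax}{b_{\max}}
\newcommand{\ONMCF}{\textsc{onmcf}}
\newcommand{\alg}{\textsc{alg}}
\newcommand{\offer}{\textsc{offer}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\credit}{\mathrm{credit}}
\newcommand{\stamp}{\mathrm{stamp}}

\begin{document}

\title{Online Multi-Commodity Flow with High Demands:\\
Competitive Ratio One with Augmented Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We consider online all-or-nothing multi-commodity flow (\ONMCF) in a
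  directed network with $m$ edges, where a demand may exceed every edge
  capacity. Even and Medina obtained a constant competitive ratio with
  logarithmic capacity augmentation, assuming polynomially bounded benefits
  and capacities.

  We give a deterministic algorithm that, after every request, holds at
  least the full benefit of the offline optimum. Benefits, capacities and
  demands are arbitrary positive numbers, and the augmentation is
  $\log_2 m+O(\log\log m)$. The algorithm preempts and reroutes, and we show
  that a deterministic algorithm needs both operations for this guarantee.
  Even with both, and with randomization, augmentation $(1-o(1))\ln m$ is
  necessary.

  Under the assumptions of Even and Medina, we obtain ratio one without
  preemption or rerouting. The augmentation is then
  $\log_2(m\bmax)+\ln\cmax+O(\log\log m)$, where $\bmax$ and $\cmax$ are the
  largest benefit and capacity. Up to the last term, this is optimal among
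  deterministic non-preemptive algorithms.
\end{abstract}

\paragraph{Keywords.}
Online algorithms, multi-commodity flow, resource augmentation, preemption.

\section{Introduction}
A directed network with $n$ nodes and $m$ capacitated edges receives requests
one at a time. Request $r_j$ offers a benefit $b_j$ in return for $d_j$ units
of flow from $s_j$ to $t_j$. The flow may be split, but partial service earns
nothing. An online algorithm is \emph{$(\alpha,\beta)$-competitive} if it
earns a $1/\alpha$ fraction of the offline optimum while using at most
$\beta$ times the capacity of each edge.

Even and Medina~\cite{EM} gave a deterministic
$(O(1),O(\log n))$-competitive algorithm that never retracts flow. They
assume that benefits, capacities and demands are at least $1$, and that
benefits and capacities are polynomial in $n$. Their explicit bounds are
\[
  \alpha=3/2,\qquad \beta=2\log_2\left(1+12\,m^4\cmax\bmax\right),
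\]
and the ratio can be lowered to $1+\delta$ by increasing $\beta$. We ask how
much capacity is needed to lose no benefit at all, and whether the answer has
to depend on the numbers in the input.

\paragraph{Our Contribution.}
We give a deterministic $(1,\log_2m+O(\log\log m))$-competitive algorithm for
arbitrary positive benefits, capacities and demands. It may discard or
reroute a served request. We prove that neither operation can be given up by
a deterministic $1$-competitive algorithm. Without preemption no function of
$m$ bounds $\beta$, and without rerouting $\beta=\Omega(m^{1/4})$. A variant
with $\beta=O(\log m)$ reroutes each request only $O(\log m)$ times.

In the model of~\cite{EM} and under its assumptions, we improve both
criteria to
\[
  \alpha=1,\qquad \beta=\log_2(m\bmax)+\ln\cmax+O(\log\log m).
\]
A lower bound for deterministic algorithms matches the first two terms. Both
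algorithms extend to every ratio $\alpha\geq1$.

Finally, randomized algorithms that preempt and reroute need
$\alpha\beta\geq(1-o(1))\ln m$. For $\alpha=1$ our first algorithm is thus
asymptotically within a factor $1/\ln2<1.45$ of optimal. We do not close this
gap.

\subsection{Previous Work}

\paragraph{Load Minimization.}
Aspnes et al.~\cite{AAFPW} route all requests with $O(\log n)$ times the
optimal load. Awerbuch et al.~\cite{AAPW} achieve this for requests of
unknown duration by rerouting each request $O(\log n)$ times; see~\cite{EM13}
for a primal-dual analysis. Without reassignment, temporary tasks have
polynomial lower bounds~\cite{ABK,AAER}.

\paragraph{Throughput Maximization.}
Awerbuch, Azar and Plotkin~\cite{AAP} gave a logarithmic ratio for small
demands and a bounded range of benefits. Buchbinder and Naor~\cite{BN06}
obtained a $(1,O(\log n))$-competitive algorithm for unit demands and unit
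benefits. This is the closest earlier result with ratio one. Their bounds for
general packing~\cite{BN09} depend on the range of the coefficients.
Multiplicative prices with an exact demand oracle are used in online auctions
by Bartal, Gonen and Nisan~\cite{BGN}. Krysta and V\"ocking~\cite{KV} get a
constant fraction of the welfare by overselling items by a logarithmic
factor, which depends on an estimate of the values. Offline, Chaturvedi et
al.~\cite{CCL} approximate all-or-nothing flow with high demands within
$1+\eps$ using augmentation $O(\log n/\log\log n)$.

\paragraph{Preemption.}
Chan et al.~\cite{CJTW} study packing of $k$-sparse vectors with free
disposal. They prove a ratio $O(k/\eps^2)$ with slack $\eps$, and a lower
bound $\Omega(\log k/\log\log k)$ for small items. Tr\"obst and
Udwani~\cite{TU} obtain the optimal ratio $(1+o(1))\ln k$ for fractional
matching in hypergraphs of rank $k$, and extend their algorithm to arbitrary
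weights with free disposal. It is therefore known that preemption can remove
the dependence on the weights in a fractional problem. Alon, Azar and
Gutner~\cite{AAG} minimize the rejected benefit on prescribed paths, with a
polylogarithmic ratio and no augmentation. Ratio $1$ for the served benefit
implies ratio $1$ for the rejected benefit, whereas ratio $1+\delta$ implies
no bound for it.

\subsection{Approaches to Ratio One}
The direct adaptations of earlier algorithms fail when benefits are
arbitrary. One could let $\delta$ tend to zero in a $(1+\delta)$-competitive
algorithm. However, a single request may be worth an arbitrarily small
fraction of the optimum, so no $\delta$ that depends only on $m$ is small
enough.

One could also split the requests into benefit classes and keep only the top
few. But if the whole input fits in the network, then every class must be
kept. In general, a request may be dropped only if the algorithm is ahead of
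the optimum elsewhere, and this lead has to survive later preemptions.

Finally, one cannot switch to a recomputed optimum, since it may contain
requests that were already rejected.

\subsection{Techniques}
We use the primal-dual scheme of~\cite{BN06,BN09} and, as in~\cite{EM}, a
min-cost flow oracle. The prices grow multiplicatively, as
in~\cite{AAP,BGN,KV}. They also receive a small uniform increment, as in the
fixed-share method of Herbster and Warmuth~\cite{HW}.

The main ingredient is a \emph{clock} that measures the total cost, rather
than the benefit, of the flows routed so far. A flow expires when the clock
has grown by a fixed factor, and its request must then pass the admission
test again. This is a sliding form of the doubling technique of~\cite{AAFPW}.
Unexpired flows have seen only a polynomial range of prices, which bounds the
load. They also account for almost all of the clock, so their requests pay
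for the entire covering solution and no error term is left. The oracle does
not need the granularity property of~\cite{EM}.

\section{Problem Definition}\label{sec:problem}

\paragraph{The Network.}
The network is a directed graph $G=(V,E)$ with $m\geq4$ edges and capacities
$c_e>0$. It is known in advance.

\paragraph{The Input.}
Requests $r_j=(s_j,t_j,d_j,b_j)$ arrive online, where $s_j\neq t_j$ and
$d_j,b_j>0$.

\paragraph{The Output.}
After processing each request, the algorithm holds a set $A$ of \emph{served}
requests, and an $s_j$--$t_j$ flow $f_j$ of value $d_j$ for every $j\in A$. A
request that is rejected or that leaves $A$ is never served again. The
benefit is $b(A)\eqdf\sum_{j\in A}b_j$, and the \emph{load} of an edge $e$ is
$\sum_{j\in A}f_j(e)/c_e$.

\paragraph{Terminology.}
Removing a request from $A$ is \emph{preemption}. Replacing the flow of a
request that stays in $A$ is \emph{rerouting}. A \emph{monotone} algorithm
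does neither.

\paragraph{The Objective.}
Let $\OPT$ be the largest benefit of a subset of the requests seen so far
that can be served with all loads at most $1$.

\begin{definition}
  An algorithm is \emph{$(\alpha,\beta)$-competitive} if, after every
  request, $b(A)\geq\OPT/\alpha$ and all loads are at most $\beta$. For a
  randomized algorithm, $b(A)$ is replaced by its expectation on a fixed
  input.
\end{definition}

\subsection{The Main Result}
The constants hidden in the following theorem are absolute.

\begin{theorem}[\textbf{Main Result}]\label{thm:main}
  Let $\alpha\geq1$.
  \begin{enumerate}[(i)]
  \item For arbitrary positive benefits, capacities and demands, there is a
    deterministic algorithm with preemption and rerouting that is
    \[
      \bigl(\alpha,\ \log_{1+\alpha}m+O(\log\log m)\bigr)
      \text{-competitive.}
    \]
  \item Assume that all benefits, capacities and demands are at least $1$,
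    and let $\Lambda\eqdf\log_{1+\alpha}(m\bmax)+\frac1\alpha\ln\cmax$. There
    is a deterministic monotone algorithm, which does not know $\bmax$, that
    is
    \[
      \bigl(\alpha,\ (1+O(1/\log m))\,\Lambda+O(\log\log m)\bigr)
      \text{-competitive.}
    \]
    If $\bmax$ and $\cmax$ are polynomial in $m$, the augmentation is
    $\Lambda+O(\log\log m)$, with a constant that depends on the degree.
  \end{enumerate}
\end{theorem}

\noindent
The next theorem shows how far these bounds can be improved.

\begin{theorem}\label{thm:lower}
  Consider an $(\alpha,\beta)$-competitive algorithm.
  \begin{enumerate}[(i)]
  \item Suppose that it is deterministic and never preempts, and that
    $\alpha$ is an integer. Let $B,C\geq1$. On a path with $m$ edges of
    capacity $C$, with demands at least $1$ and benefits in $[1,B]$, we have
    $\beta\geq\log_{1+\alpha}(mB)+\frac1\alpha\ln C-3$.
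  \item Suppose that it is deterministic and never reroutes, and that
    $\alpha=1$. On an infinite family of networks with unit capacities, unit
    demands and arbitrary benefits, we have $\beta=\Omega(m^{1/4})$.
  \item Suppose that it may randomize, preempt and reroute. On an infinite
    family of networks with unit capacities, unit demands and benefits in
    $[1,m]$, we have $\alpha\beta\geq(1-o(1))\ln m$.
  \end{enumerate}
\end{theorem}

\section{Online Packing and Covering Formulation}

\subsection{Flow Polytopes}
Let $\Pi_j$ be the polytope of $s_j$--$t_j$ flows $f$ of value $d_j$ with
$f(e)\leq c_e$ for all $e$. Request $r_j$ is \emph{feasible} if
$\Pi_j\neq\emptyset$. The optimum cannot serve an infeasible request. All our
algorithms reject such requests at once, and we ignore them from now on.

For \emph{prices} $x\in\mathbb{R}_{\geq0}^E$, let $|x|\eqdf\sum_ex_e$ and
\[
  \cost_x(f)\eqdf\sum_e x_e\cdot\frac{f(e)}{c_e},\qquad
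  \mu_j(x)\eqdf\min_{f\in\Pi_j}\cost_x(f).
\]
The function $\mu_j$ is nondecreasing in every price. Let $\lambda_j$ be the
capacity of a minimum $s_j$--$t_j$ cut. The \emph{size} of $r_j$ is
$u_j\eqdf d_j/\lambda_j\in(0,1]$, and its \emph{priority} is
$\pi_j\eqdf b_j/u_j$.

\begin{observation}\label{obs:size}
  $u_j\cdot\min_ex_e\leq\mu_j(x)\leq u_j\cdot|x|$.
\end{observation}
\begin{proof}
  Every $f\in\Pi_j$ has $f(e)\geq u_jc_e$ on some edge of a minimum cut. A
  maximum flow multiplied by $u_j$ lies in $\Pi_j$ and has $f(e)\leq u_jc_e$
  on all edges.
\end{proof}

\subsection{Packing and Covering Formulation}
Up to scaling, we use the linear programs of~\cite{EM}. The packing program
has a variable $y_{j,f}$ for each request and each vertex $f$ of $\Pi_j$. All
variables are nonnegative.
\begin{align*}
  \text{(packing)}\quad&\max\sum_{j,f}b_jy_{j,f}
  &&\text{s.t.}\quad\forall e:\ \sum_{j,f}\frac{f(e)}{c_e}y_{j,f}\leq1,
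  \quad\forall j:\ \sum_fy_{j,f}\leq1;\\
  \text{(covering)}\quad&\min\ |x|+\sum_jz_j
  &&\text{s.t.}\quad\forall j:\ z_j+\mu_j(x)\geq b_j.
\end{align*}
By weak duality, the value of every covering solution is at least $\OPT$.
Define
\[
  \credit_x(A)\eqdf\sum_{j\in A}\min\{b_j,\mu_j(x)\}.
\]

\begin{lemma}\label{lem:cert}
  Let $\alpha\geq1$. If $\mu_j(x)\geq b_j$ for all $j\notin A$, and
  $|x|\leq\alpha\cdot\credit_x(A)$, then $\OPT\leq\alpha\cdot b(A)$.
\end{lemma}
\begin{proof}
  Set $z_j\eqdf b_j-\min\{b_j,\mu_j(x)\}$. Then $(x,z)$ is a covering
  solution, and $z_j=0$ outside $A$. Its value is
  \[
    |x|+b(A)-\credit_x(A)\leq b(A)+(\alpha-1)\,\credit_x(A)
    \leq\alpha\cdot b(A).\qedhere
  \]
\end{proof}

\section{The Online Algorithm \alg}\label{sec:alg}

\subsection{Preliminaries}
The parameters are $\alpha\geq1$ and $\eta\in(0,\frac14]$. Let
$a\eqdf\alpha(1-\eta)-\eta$, so that $\alpha(1-2\eta)\leq a\leq\alpha$. Since
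$1+a=(1+\alpha)(1-\eta)$ and $-\ln(1-\eta)\leq2\eta\ln2$, we have
$\ln(1+a)\geq(1-2\eta)\ln(1+\alpha)$. Hence
\begin{equation}\label{eq:base}
  \log_{1+a}Y\leq(1+4\eta)\log_{1+\alpha}Y\qquad\text{for all }Y\geq1.
\end{equation}
Unless stated otherwise, $\eta\eqdf1/(4+\lceil\ln m\rceil)$.

The algorithm keeps the prices $x$, a clock $T$, and a stamp for each served
request. The initial clock value $T_0>0$ is chosen in
Section~\ref{sec:start}.

\subsection{Description}
Algorithm~\ref{alg:alg} is built from a single step, called an \emph{offer}.
An offer succeeds if the cheapest flow for the request costs no more than its
benefit. A request receives an offer when it arrives, and another one
whenever its stamp expires. A repeated offer ends in rerouting if it succeeds
and in preemption if it fails. The loop is an internal computation, and the
output is the set of flows held when it ends.

\begin{algorithm}[t]
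  \textbf{Initialize:} $A\gets\emptyset$, $T\gets T_0$, and
  $x_e\gets\eta T_0/m$ for all $e$.

  \medskip\noindent
  \textbf{Upon arrival} of a feasible request $r_j$:
  \begin{enumerate}[1)]
  \item Call $\offer(j)$.
  \item While some $k\in A$ has $\stamp_k\leq\eta T$: remove $k$ from $A$ and
    call $\offer(k)$.
  \end{enumerate}
  \textbf{Procedure} $\offer(j)$:
  \begin{enumerate}[1)]
  \item Compute $g\in\Pi_j$ of minimum cost $\kappa\eqdf\mu_j(x)$.
  \item If $\kappa>b_j$, the offer \textbf{fails} and $r_j$ is dropped.
  \item Otherwise it \textbf{succeeds}. Add $j$ to $A$ with $f_j\gets g$, and
    set
    \[
      \forall e:\ x_e\gets x_e\Bigl(1+a\,\frac{g(e)}{c_e}\Bigr)
      +\frac{\eta\kappa}{m},\qquad T\gets T+\kappa,\qquad\stamp_j\gets T.
    \]
  \end{enumerate}
  \caption{\alg: online multi-commodity flow with expiring flows.}
  \label{alg:alg}
\end{algorithm}

A successful offer adds $\kappa$ to $T$, at least $\eta\kappa/m$ to each
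price, and exactly $(a+\eta)\kappa$ to $|x|$. This gives the following
invariant.

\begin{observation}\label{obs:inv}
  At all times, $x_e\geq\eta T/m$ for every $e$, and
  $|x|\leq\alpha(1-\eta)T$.
\end{observation}

\subsection{Starting the Clock}\label{sec:start}
The analysis requires that
\begin{equation}\label{eq:start}
  \text{no offer fails while }T<T_0/\eta.
\end{equation}
An offer costs at most $|x|\leq\alpha T$. So~\eqref{eq:start} holds if
$T_0=\eta b/\alpha$, where $b$ is the least benefit of a request that arrives
while $T<T_0/\eta$.

The algorithm does not have to know $b$. As long as $T<T_0/\eta$, it uses the
least benefit seen so far. When a smaller benefit arrives in this period, it
first multiplies $T_0$, $T$, the prices and the stamps by the appropriate
common factor. Up to that moment all offers have succeeded, and no stamp has
expired because all stamps exceed $T_0>\eta T$. Scaling the prices preserves
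min-cost flows. The scaled state is therefore exactly the state of a run that
started with the smaller $T_0$.

Thus, for each prefix of the input, we may analyze a run with a fixed $T_0$
that satisfies~\eqref{eq:start}. In this run, neither the prices nor the
clock ever decrease.

\section{Analysis}\label{sec:analysis}

\begin{theorem}\label{thm:alg}
  For arbitrary positive benefits, capacities and demands, \alg\ is
  $(\alpha,\beta)$-competitive with
  $\beta=1+\log_{1+a}(\alpha m/\eta^2)$.
\end{theorem}

\begin{proof}
  We prove that the loop ends, and then treat the two criteria.

  \paragraph{Termination.}
  Suppose that an offer to $r_j$ starts at clock value $T$ and succeeds. By
  Observations~\ref{obs:size} and~\ref{obs:inv}, $b_j\geq u_j\eta T/m$, that
  is,
  \begin{equation}\label{eq:last}
    T\leq m\pi_j/\eta.
  \end{equation}
  Between the starts of consecutive offers to $r_j$, the clock grows by a
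  factor of at least $1/\eta$. Hence $r_j$ receives at most
  $2+\log_{1/\eta}\bigl(\alpha m\pi_j/(\eta^2b_{\min})\bigr)$ offers, where
  $b_{\min}$ is the least benefit in the input. In particular, the number of
  min-cost flow computations is polynomial in the length of the input.

  \paragraph{$\alpha$-competitiveness.}
  Consider the state after a request has been processed.

  \begin{lemma}\label{lem:window}
    $\credit_x(A)\geq T-\max\{\eta T,T_0\}$.
  \end{lemma}
  \begin{proof}
    A successful offer moves the clock across an interval whose length is its
    cost and whose right endpoint is its stamp. These intervals partition
    $(T_0,T]$. Call the offer \emph{recent} if its stamp exceeds $\eta T$.
    The recent offers cover $(\max\{\eta T,T_0\},T]$.

    A recent stamp has not expired at any time so far, since the clock only
    grows. So the recent offers belong to distinct requests, all of which are
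    in $A$. The cost of a recent offer to $r_j$ is at most $b_j$ because it
    succeeded, and at most $\mu_j(x)$ because prices only grow.
  \end{proof}

  If no offer has failed, then every feasible request is served and
  $b(A)\geq\OPT$. Otherwise $T_0\leq\eta T$ by~\eqref{eq:start}, and
  Observation~\ref{obs:inv} and Lemma~\ref{lem:window} give
  \[
    |x|\leq\alpha(1-\eta)T\leq\alpha\cdot\credit_x(A).
  \]
  Every request outside $A$ had a failed offer, so it satisfies
  $\mu_j(x)>b_j$. Lemma~\ref{lem:cert} now gives $\OPT\leq\alpha\cdot b(A)$.

  \paragraph{$\beta$-feasibility.}
  Fix an edge $e$, and let $k\in A$ have the smallest stamp. The loop has
  ended, so $\stamp_k>\eta T$. By Observation~\ref{obs:inv}, we had
  $x_e>\eta^2T/m$ just after the last offer to $r_k$. The last offer to every
  other $j\in A$ came later. It multiplied $x_e$ by at least
  $1+ah\geq(1+a)^h$, where $h=f_j(e)/c_e\in[0,1]$. Writing $L$ for the load
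  of $A\setminus\{k\}$ on $e$, we obtain
  \[
    \frac{\eta^2T}{m}\,(1+a)^L\leq x_e\leq\alpha T.
  \]
  Hence $L\leq\log_{1+a}(\alpha m/\eta^2)$. Request $r_k$ adds at most $1$.
\end{proof}

Part~(i) of Theorem~\ref{thm:main} follows from Theorem~\ref{thm:alg},
inequality~\eqref{eq:base}, and the choice of $\eta$.

\section{A Monotone Algorithm}\label{sec:monotone}
Assume now that all benefits, capacities and demands are at least $1$. We fix
$T_0\eqdf\eta/\alpha$, which satisfies~\eqref{eq:start}, and we delete the
loop from \alg.

We also trim the flow of a successful offer. The oracle of~\cite{EM} removes
thin paths, whereas we remove expensive ones. The prices are positive, so $g$
decomposes into $s_j$--$t_j$ paths. Using the prices before the update,
remove every path $P$ with
\[
  \sum_{e\in P}\frac{x_e}{c_e}>\frac{b_j}{\eta d_j}.
\]
Since $\cost_x(g)\leq b_j$, the removed paths carry at most $\eta d_j$ units.
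Let $f_j$ be the remaining flow, scaled to value $d_j$. The prices and the
clock are still updated according to $g$. By construction,
\begin{equation}\label{eq:trim}
  f_j\leq\frac{g}{1-\eta},\qquad\text{and}\qquad
  f_j(e)=0\ \text{ if }\ x_e>\frac{\cmax\bmax}{\eta}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
  Observation~\ref{obs:inv} and Lemma~\ref{lem:window} remain valid, so the
  proof of $\alpha$-competitiveness is unchanged.

  Fix an edge $e$, and write $h\eqdf g(e)/c_e\leq1$ for a successful offer.
  By~\eqref{eq:trim}, only offers that start with $x_e\leq\cmax\bmax/\eta$
  put flow on $e$. We divide them into two groups.

  The first group consists of those that start with
  $x_e\leq\alpha\bmax/\eta$. The initial price is $\eta^2/(\alpha m)$, and
  each offer multiplies it by at least $(1+a)^h$. Counting the last offer
  separately, this group has
  \[
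    \sum h\leq1+\log_{1+a}\left(\alpha^2m\bmax/\eta^3\right).
  \]

  An offer in the second group starts with
  $\alpha\bmax/\eta<x_e\leq\cmax\bmax/\eta$. Since
  $x_eh\leq\kappa\leq\bmax$, it has $ah\leq\eta$. So it increases $\ln x_e$
  by at least $\ln(1+ah)\geq ah/(1+\eta)$. Counting the last offer separately
  again, this group has
  \[
    \sum h\leq1+\frac{1+\eta}{a}\ln\cmax.
  \]

  The load of $e$ is at most the sum of the two bounds divided by $1-\eta$.
  By~\eqref{eq:base} and $a\geq\alpha(1-2\eta)$, this is
  $(1+O(\eta))\Lambda+O(\log(1/\eta))$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
We prove parts (i) and (ii) of Theorem~\ref{thm:lower} here. Part~(iii) is
proved in Appendix~\ref{app:lower}.

\subsection{Algorithms without Preemption}
The construction refines the nested intervals of~\cite{AAP}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
  Round $m$ and $B$ down to powers of $1+\alpha$, using only part of the
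  path. This lowers $\log_{1+\alpha}(mB)$ by less than $2$.

  We define a tree of requests, all of demand $C$. The root spans the $m$
  edges and has benefit $1$. A request that spans several edges has
  $1+\alpha$ children of benefit $1$, which split it into equal subpaths. A
  single-edge request of benefit $b<B$ has one child, on the same edge, of
  benefit $(1+\alpha)b$. A single-edge request of benefit $B$ is
  \emph{terminal}. The adversary presents the root, and then the children of
  every accepted request.

  When this process ends, let $W$ be the accepted benefit, $R$ the set of
  rejected requests, and $Z$ the set of accepted terminal requests. The
  children of a request are together worth $1+\alpha$ times as much as their
  parent. Hence $b(R)+W=1+(1+\alpha)(W-B|Z|)$, that is,
  \[
    b(R)=1+\alpha W-(1+\alpha)B|Z|.
  \]
  The requests in $R\cup Z$ are the leaves of the presented subtree, so they
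  are edge-disjoint. Thus $b(R)\leq\OPT\leq\alpha W$, which forces
  $Z\neq\emptyset$. The edge of each request in $Z$ carries all its
  ancestors, and has load $1+\log_{1+\alpha}(mB)$.

  Next, for $v=1,\ldots,\lfloor C\rfloor$, present on each of these $|Z|$
  edges $v$ requests of demand $C/v$ and benefit $B$. Suppose that the
  algorithm accepts $N_v|Z|$ requests in step $v$. After this step
  $\OPT\geq b(R)+vB|Z|$, and therefore
  $N_1+\cdots+N_v\geq(v-\alpha-1)/\alpha$. Summation by parts shows that the
  average added load is
  \[
    \sum_v\frac{N_v}{v}\geq
    \frac1\alpha\sum_{v=\alpha+2}^{\lfloor C\rfloor}\frac1v
    \geq\frac{\ln C-\ln(\alpha+2)}{\alpha}\geq\frac{\ln C}{\alpha}-\ln3.
  \]
  Adding the two loads and accounting for the rounding proves the claim.
\end{proof}

\subsection{Algorithms without Rerouting}
The idea is to simulate departures, as in the lower bounds for temporary
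tasks~\cite{ABK,AAER}, by widely separated benefits.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
  Let $M_\ell\eqdf1+\ell(\ell+1)/2$, and fix $h\geq1$. The network has $M_h$
  nodes, called \emph{machines}, each with an edge to a sink. For every pair
  of machines there is a node with an edge to each of the two. A \emph{job}
  $\{p,q\}$ is a unit request from this node to the sink. All capacities are
  $1$, and $m=M_h^2=O(h^4)$.

  The adversary issues at most $J$ jobs, where $J$ depends only on $h$. Each
  job has an integer \emph{rank} $i\geq1$ and benefit $(J+1)^i$. A job is
  \emph{live} until the adversary declares it \emph{retired}; this label is
  used only in the analysis. We maintain two properties:
  \begin{enumerate}[(a)]
  \item the live jobs can be assigned to distinct machines;
  \item every live job has a higher rank than every retired job.
  \end{enumerate}
  By~(a), $\OPT$ is at least the benefit of all live jobs. By~(b), one live
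  job is worth more than all retired jobs together. So a $1$-competitive
  algorithm serves every live job, and it does so with the flow it chose when
  the job arrived.

  A \emph{call of level $\ell$} is given $M_\ell$ machines and an interval of
  $R_\ell$ ranks, where $R_0=0$ and $R_\ell=\ell R_{\ell-1}+1$. It returns a
  machine through which the algorithm sends at least $\ell/2$ units of the
  live jobs of the call. Moreover, these jobs can be assigned to distinct
  machines of the call other than the returned one.

  A call of level $0$ returns its only machine. A call of level $\ell\geq1$
  sets aside a machine $q$ and its top rank. It splits the other ranks into
  $\ell$ consecutive intervals of equal length. For $i=1,\ldots,\ell$ it does
  the following.
  \begin{enumerate}[1)]
  \item Make a call of level $\ell-1$, with the $i$th lowest interval and
    with machines other than $q,p_1,\ldots,p_{i-1}$. Let $p_i$ be the machine
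    it returns.
  \item Issue the job $\{p_i,q\}$ with the top rank.
  \item If the algorithm sends at least $1/2$ of this job through $p_i$,
    return $p_i$. Otherwise retire all jobs issued in Step~1.
  \end{enumerate}
  If no iteration returns, then the call returns $q$, which has received more
  than $\ell/2$ units. A machine returned in Step~3 has received at least
  $(\ell-1)/2+1/2$ units.

  There are enough machines since $M_\ell=M_{\ell-1}+\ell$. For~(a), assign
  the job of Step~2 to $q$, and move it to $p_i$ when the jobs of Step~1 are
  retired. This also leaves the returned machine unassigned. For~(b), jobs
  retired by a call in iteration $i$ rank below the intervals of its later
  iterations. They also rank below the top ranks and the later intervals of
  all calls in progress. A call of level $h$ now yields
  $\beta\geq h/2=\Omega(m^{1/4})$.
\end{proof}

\section{Further Extensions}\label{sec:ext}

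\paragraph{Few reroutings.}
The number of times that \alg\ reroutes a request may depend on the numbers
in the input. This dependence can be removed at the cost of a constant factor
in the augmentation. The proof appears in Appendix~\ref{app:few}.

\begin{theorem}\label{thm:few}
  For arbitrary positive benefits, capacities and demands, there is a
  deterministic preemptive $(1,O(\log m))$-competitive algorithm that
  reroutes each request $O(\log m)$ times.
\end{theorem}

\paragraph{No rerouting.}
Theorem~\ref{thm:lower}(ii) is specific to the ratio $1$.

\begin{theorem}\label{thm:none}
  Let $\eps\in(0,1]$. For arbitrary positive benefits, capacities and
  demands, there is a deterministic preemptive algorithm that never reroutes
  and is $\bigl(1+\eps,\ \log_2m+O(\log\log m+\log\frac1\eps)\bigr)$-competitive.
\end{theorem}
\begin{proof}
  Let $\alpha=1+\eps$. Decrease $\eta$ to $\eps/(2+\eps)$ if it is larger, so
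  that $a\geq1$. Run \alg\ from $T_0=0$ with two changes. A successful offer
  adds $b_j$ to the clock and $\eta b_j/m$ to each price, in place of $\kappa$
  and $\eta\kappa/m$. A request whose stamp expires is dropped without a new
  offer.

  Let $K\leq T$ be the total cost of the successful offers. Then
  $|x|=aK+\eta T$. So Observation~\ref{obs:inv} holds, and with it the load
  bound of Theorem~\ref{thm:alg}. Set $z_j=b_j-\kappa$ if the offer to $r_j$
  succeeded at cost $\kappa$, and $z_j=0$ otherwise. This gives a covering
  solution of value
  \[
    aK+\eta T+(T-K)\leq(a+\eta)T=\alpha(1-\eta)T.
  \]
  As in Lemma~\ref{lem:window}, the recent offers cover $(\eta T,T]$. Their
  lengths are now benefits, so $b(A)\geq(1-\eta)T$.
\end{proof}

\paragraph{Mixed demands.}
If $d_j\leq\min_ec_e$, then sending the whole demand along a shortest path
for the lengths $x_e/c_e$ is a min-cost flow in $\Pi_j$. Trimming leaves this
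flow intact. Hence all our algorithms can keep such requests unsplit, as in
the mixed model of~\cite{EM}, with the same guarantees.

\appendix

\section{Proof of Theorem~\ref{thm:lower}(iii)}\label{app:lower}
As in lower bounds for set packing~\cite{CJTW,TU}, the adversary presents
many options, picks one at random, and avoids it from then on. A fixed
network has few terminal pairs, so a request cannot encode all the earlier
choices. We therefore play the game on a small ground set and recurse. Routes
are enforced by labels, as in~\cite{CGKT}, with shifts in convex position, as
in~\cite{CE}.

Fix $\delta\in(0,\frac14]$, and let $M$ be sufficiently large in terms of
$\delta$. Let $D\eqdf M^2$ and $N\eqdf M^D$, and write $[M]=\{1,\ldots,M\}$.

\paragraph{The network.}
The interval $[0,N]$ is the \emph{block} of depth $0$. A block $I$ of depth
$\ell<D$ is split into $M$ equal blocks $I_1,\ldots,I_M$ of depth $\ell+1$,
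numbered from left to right. Blocks of depth $D$ have unit length.

A \emph{pattern} is a pair $(\ell,S)$ with $0\leq\ell<D$ and
$\emptyset\neq S\subseteq[M]$. Number the patterns $1,\ldots,P$, where
$P\leq D2^M$. Pattern $q$ has the \emph{shift} $v_q\eqdf(1,q,q^2)$. Let
$L\eqdf\lceil MP^2/\delta\rceil$, and define the label sets $X\eqdf[L]^3$ and
$X'\eqdf[L+MP^2]^3$. Then $|X'|\leq(1+\delta)^3|X|\leq2|X|$.

The nodes are the pairs $(p,\xi)$ with a position $p\in\{0,\ldots,N\}$ and a
label $\xi\in X'$. There are two kinds of edges, all of capacity $1$.
\begin{enumerate}[(1)]
\item \emph{Line edges} lead from $(p-1,\xi)$ to $(p,\xi)$.
\item Let $q=(\ell,S)$ be a pattern with $S=\{i_1<\cdots<i_\sigma\}$. For
  each block $I$ of depth $\ell$ and each $t<\sigma$, a \emph{connector}
  leads from the right end of $I_{i_t}$ with label $\xi$ to the left end of
  $I_{i_{t+1}}$ with label $\xi+v_q$, whenever both labels lie in $X'$.
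\end{enumerate}
The network is acyclic, and $N\leq m\leq|X'|N(1+2^{M+1})=2^{O(M)}N$. Hence
$\ln m=(1+o(1))D\ln M$ as $M$ grows.

For $I$ and $S$ as in~(2) and $\xi\in X$, the request $(I,S,\xi)$ has unit
demand. Its source is the left end of $I_{i_1}$ with label $\xi$. Its target
is the right end of $I_{i_\sigma}$ with label $\xi+(\sigma-1)v_q$. Its
\emph{canonical path} traverses $I_{i_1},\ldots,I_{i_\sigma}$ and takes a
connector of $q$ between consecutive blocks.

\begin{lemma}\label{lem:force}
  Every path that serves $(I,S,\xi)$ crosses every unit block of
  $\bigcup_{i\in S}I_i$ on a line edge.
\end{lemma}
\begin{proof}
  Let $q_1,q_2,\ldots$ be the patterns of the connectors on the path. Their
  shifts add up to $(\sigma-1)v_q$. The first coordinate shows that there are
  $\sigma-1$ of them, and the other two give $\sum_t(q_t-q)^2=0$. So all
  connectors on the path have pattern $q$. No such connector skips any part
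  of a block $I_i$ with $i\in S$.
\end{proof}

\paragraph{The requests.}
Let $n_1=M$ and $n_{r+1}=n_r-\lceil\delta n_r\rceil$. Let $R$ be the first
index with $n_{R+1}\leq M^\delta$, and let $k\eqdf n_{R+1}$. For $r\leq R$ we
have $\lceil\delta n_r\rceil\leq(\delta+\delta^2)n_r$. Therefore
\[
  k\geq M^\delta/2,\qquad(1-O(\delta))\frac{\ln M}{\delta}\leq R\leq M.
\]

The input consists of epochs $\ell=0,\ldots,D-1$. In epoch $\ell$ there are
$k^\ell$ \emph{active} blocks of depth $\ell$; the block of depth $0$ is
active. The epoch starts with $Y=[M]$ and has $R$ rounds. Round $r$ has two
steps.
\begin{enumerate}[1)]
\item Present $(I,S,\xi)$, with benefit $k^{D-1-\ell}$, for every active
  block $I$ of depth $\ell$, every $S\subseteq Y$ of size
  $\lceil\delta n_r\rceil$, and every $\xi\in X$.
\item Choose one of these sets $S$ uniformly at random, call it $H$, and set
  $Y\gets Y\setminus H$.
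\end{enumerate}
Let $Y^*$ be the set $Y$ at the end of the epoch, so $|Y^*|=k$. The active
blocks of depth $\ell+1$ are the blocks $I_i$ with $I$ active and $i\in Y^*$.
The input does not depend on the algorithm, and all benefits lie in $[1,m]$.

\paragraph{The optimum.}
Serve the requests $(I,H,\xi)$ of every round on their canonical paths. Two
of them with the same round and block have different labels at every step.
Any other two traverse disjoint sets of unit blocks and use different
connectors. Each round contributes $U\eqdf k^{D-1}|X|$, and so
$\OPT\geq DRU$ for every outcome.

\paragraph{The algorithm.}
Call a request $(I,S,\xi)$ \emph{typical} if
$|S\cap Y^*|\geq(1-\delta)\delta k$, where $Y^*$ belongs to its epoch. An
active block of depth $\ell+1$ contains $k^{D-1-\ell}$ active unit blocks. By
Lemma~\ref{lem:force}, a typical request of benefit $b$ crosses at least
$(1-\delta)\delta k\cdot b$ active unit blocks on line edges, however it is
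routed. The line edges over the $k^D$ active unit blocks carry at most
$\beta k^D|X'|$ units in total. Hence the typical requests served at the end
have benefit at most
\[
  \frac{\beta k^{D-1}|X'|}{(1-\delta)\delta}
  \leq(1+O(\delta))\frac{\beta U}{\delta}.
\]

For the other requests, fix a round of epoch $\ell$ and condition on
everything that happens before its set $H$ is drawn. Each request of the
round crosses the first unit block of one of the $Mk^\ell$ children of the
active blocks. So at most $\beta Mk^\ell|X'|$ of them are served at this
moment, with total benefit at most $2\beta MU$. No other request of the round
can be served later.

By symmetry, $Y^*$ is a uniform $k$-subset of the current set $Y$. Thus
$|S\cap Y^*|$ is hypergeometric with mean at least $\delta k$. By Hoeffding's
inequality for sampling without replacement~\cite{H}, such a variable falls
$tk$ or more below its mean with probability at most $e^{-2t^2k}$. Take
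$t=\delta^2$ and sum over the rounds. The expected benefit of the served
requests that are not typical is at most
\[
  DR\cdot2\beta MU\cdot e^{-2\delta^4k}
  \leq2M^4e^{-\delta^4M^\delta}\beta U\leq\beta U.
\]

The expected benefit of the algorithm is therefore at most
$(1+O(\delta))\beta U/\delta$. It is also at least $DRU/\alpha$. It follows
that $\alpha\beta\geq(1-O(\delta))D\ln M\geq(1-O(\delta))\ln m$. Letting
$\delta$ tend to $0$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:few}}\label{app:few}
By~\eqref{eq:last}, a request can receive many offers only if its priority is
far above the clock. We keep requests of high priority in a \emph{pool},
where they are served by the rerouting rule of Awerbuch et al.~\cite{AAPW}.
When the pool overflows, it is ahead of the optimum, and we use this lead to
advance the clock.

\paragraph{The pool.}
For the pool $Q$ and its current flows, define the weights
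\[
  w_e\eqdf\prod_{j\in Q}\Bigl(1+\frac{f_j(e)}{8c_e}\Bigr).
\]
To \emph{place} $r_j$, remove its flow if it has one, route it along a
min-cost flow in $\Pi_j$ for the resulting weights, and record the cost
$\kappa_j$ of this flow.

We keep a threshold $\tau$, initially $0$. An arriving request with
$\pi_j\leq\tau$ goes to \alg. Any other request joins $Q$ and is placed. We
then apply the first applicable rule below, until neither applies.
\begin{enumerate}[1)]
\item If some $j\in Q$ has $\mu_j(w)<\kappa_j/2$, place it again.
\item If $|w|>3m$, remove a request of least priority from $Q$, set $\tau$ to
  its priority, and hand the request to \alg.
\end{enumerate}
All priorities in $Q$ are at least $\tau$, so $\tau$ never decreases.

We run \alg\ with $\alpha=1$, $\eta=\frac14$, $a=\frac12$ and $T_0=0$, and
without the scaling of Section~\ref{sec:start}. Whenever $\tau$ grows by
$\Delta$, we add $\Delta$ to $T$ and $\eta\Delta/m$ to each price before the
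request is handed over. The served set is $A\cup Q$.

\paragraph{Reroutings.}
When $r_j$ is first placed we have $|w|\leq3m$, so $\kappa_j\leq3mu_j$ by
Observation~\ref{obs:size}. Weights are at least $1$, so $\kappa_j\geq u_j$
always. Removing a flow only lowers the weights, so Rule~1 at least halves
$\kappa_j$. It therefore applies to $r_j$ at most $\log_2(3m)$ times. In
particular, the rules terminate.

A request reaches \alg\ when $T\geq\tau\geq\pi_j$. The bound
$x_e\geq\eta T/m$ still holds, so by~\eqref{eq:last} the request has at most
$1+\log_4(4m)$ successful offers.

\paragraph{Feasibility.}
When the rules stop, the load $L$ of the pool on $e$ satisfies
$(9/8)^L\leq w_e\leq3m$. In \alg\ we have
\begin{equation}\label{eq:subsidy}
  |x|=\eta T+a(T-\tau)=\tfrac34T-\tfrac12\tau.
\end{equation}
So Observation~\ref{obs:inv} holds, and the load of $A$ is at most
$1+\log_{3/2}(16m)$ as in Theorem~\ref{thm:alg}.

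\paragraph{Competitiveness.}
If $\tau=0$, then every feasible request is in the pool. Otherwise, let $Q'$
and $w$ be the pool and its weights just before the latest application of
Rule~2.

Order $Q'$ by the time of last placement, and let $w^{<j}$ be the weights
formed by the flows that precede $j$. These flows were present when $r_j$ was
last placed, so $\cost_{w^{<j}}(f_j)\leq\kappa_j$. Rule~1 did not apply, so
$\kappa_j\leq2\mu_j(w)$. Telescoping gives
\[
  \tfrac23|w|\leq|w|-m=\frac18\sum_{j\in Q'}\cost_{w^{<j}}(f_j)
  \leq\frac14\sum_{j\in Q'}\mu_j(w).
\]
Let $p\eqdf\tau w/|w|$. Then $|p|=\tau$ and
$\sum_{j\in Q'}\mu_j(p)\geq\frac83\tau$. For $j\in Q'$ we have
$\pi_j\geq\tau$, so Observation~\ref{obs:size} gives
$\mu_j(p)\leq u_j\tau\leq\min\{b_j,\tau\}$. All but one of the requests of
$Q'$ are still in $Q$. Hence $\credit_p(Q)\geq\frac53\tau$.

In \alg, the interval $(T/4,T]$ is covered by the recent offers together with
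advances of the clock of total length at most $\tau$. The proof of
Lemma~\ref{lem:window} thus gives $\credit_x(A)\geq\frac34T-\tau$.
With~\eqref{eq:subsidy}, we obtain
\[
  |x+p|\leq\credit_x(A)+\tfrac32\tau\leq\credit_x(A)+\credit_p(Q)
  \leq\credit_{x+p}(A\cup Q).
\]
Every feasible request outside $A\cup Q$ had a failed offer, so it satisfies
$\mu_j(x+p)>b_j$. Lemma~\ref{lem:cert}, applied to the prices $x+p$, gives
$\OPT\leq b(A\cup Q)$. \qed

\end{document}
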